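# A Short Convergence Proof for Linear Coupling with Inexact Proximal Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear coupling accelerates convex composite minimization in any norm by combining a gradient step with a mirror step. Zhou and Pan [2022] bounded its error when both steps are solved only approximately in function value. We give a short elementary proof of their main theorem, with the same hypotheses and smaller error constants. Each approximate solution is compared with one explicit point, and the resulting linear inequalities are added. The proof uses no subgradients, conjugates, dual norms or exact solutions of the subproblems. The same argument gives their strongly convex bounds for the Euclidean mirror map, and an example shows that those bounds fail for general mirror maps.

## 1 INTRODUCTION

We study the composite problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)\stackrel{\rm def}{=}g(\mathbf x)+h(\mathbf x),\tag{1}$$

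with $g$ convex and smooth, and $h$ convex and possibly extended-valued. Linear coupling [Allen-Zhu and Orecchia, 2017] is a form of Nesterov's acceleration that works in any norm. On (1), it solves two proximal subproblems per iteration, and these often have no closed-form solution.

Schmidt et al. [2011] analyzed approximate proximal steps in the Euclidean norm. Their accelerated method keeps the rate $O(1/T^2)$ if the $k$-th subproblem is solved to accuracy $O(k^{-4-\gamma})$ for some $\gamma>0$. Lin et al. [2018] and Kulunchakov and Mairal [2019] have similar requirements. Yang and Toh [2026] treat Bregman steps under a different criterion, stated through approximate subgradients. For linear coupling, the main theorem of Zhou and Pan [2022, Theorem 1] shows that accuracy $O(k^{-3-\gamma})$ in function value suffices, in any norm.

Theirs is the only proof of that theorem known to us. As laid out in their main text (we have not seen their supplement), it has four stages.

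1. Construct an approximate subgradient at the mirror iterate, with a residual vector bounded in the dual norm (their Lemma 1).
2. Derive a three-point inequality containing this residual (their Lemma 2).
3. Derive a Lyapunov inequality whose error involves the unknown distance from the mirror iterate to the optimum (their Lemma 3).
4. Eliminate these distances, which enter the recursion as square roots of the Lyapunov function.

Compared with that proof, ours never constructs the residual. It compares the mirror iterate with the point a fraction $t$ of the way to the optimum. One use of convexity then replaces the first two stages. Since $t$ is left free, the recursion is linear, and the fourth stage becomes a sum. Appendix A contains the whole proof and relies on no cited result.

The ingredients have precedents.

- The comparison point for the gradient step is the usual one from the exact analysis [Nesterov, 2005, Tseng, 2008, Allen-Zhu and Orecchia, 2017]. The Lyapunov functions are those used by Zhou and Pan.
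- Moving along a segment is how the Frank–Wolfe gap is bounded by the objective gap [Lacoste-Julien and Jaggi, 2015, Theorem 2]. Schlisselberg et al. [2025] use such a bound for inexact online mirror descent. Both results concern smooth objectives and depend on the diameter of the domain.
- Absorbing errors with a free parameter appears, through Young's inequality, in the Euclidean analysis of Lin et al. [2018]. Passing to the largest term of a sequence is also standard; see Schmidt et al. [2011, Lemma 1].

Our contribution is to combine these so that neither the nonsmooth term nor an unbounded domain needs any further argument.

## 2 NOTATION AND PRELIMINARIES

Let $\|\cdot\|$ be any norm on $\mathbb R^d$. The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $\mathbf x^\star$ is a minimizer of $f$.

**Definition 1.** *A differentiable function $g$ is $\mu$-strongly convex and $L$-smooth if, for all $\mathbf u,\mathbf x$,*

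$$\frac\mu2\|\mathbf u-\mathbf x\|^2\le g(\mathbf u)-g(\mathbf x)-\langle\nabla g(\mathbf x),\mathbf u-\mathbf x\rangle\le\frac L2\|\mathbf u-\mathbf x\|^2.\tag{2}$$

We assume (2) with $0\le\mu<L$. The case $\mu=0$ is ordinary convexity.

**Definition 2.** *The Bregman divergence of a differentiable function $\psi$ on a convex set $\mathcal Q$ is*

$$V_\psi(\mathbf u,\mathbf x)\stackrel{\rm def}{=}\psi(\mathbf u)-\psi(\mathbf x)-\langle\nabla\psi(\mathbf x),\mathbf u-\mathbf x\rangle.$$

The set $\mathcal Q$ contains $\mathbf x^\star$ and the starting point $\mathbf x_0$, and may be all of $\mathbb R^d$. As in Zhou and Pan [2022], the mirror map $\psi$ is $1$-strongly convex and $\rho$-smooth, where $\rho\ge1$:

$$\frac12\|\mathbf u-\mathbf x\|^2\le V_\psi(\mathbf u,\mathbf x)\le\frac\rho2\|\mathbf u-\mathbf x\|^2,\qquad\forall\,\mathbf u,\mathbf x\in\mathcal Q.\tag{3}$$

When $\mu>0$, we take $\mathcal Q=\mathbb R^d$, $\|\cdot\|=\|\cdot\|_2$ and $\psi=\frac12\|\cdot\|_2^2$. Section 5 explains this choice.

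## 3 LINEAR COUPLING WITH INEXACT PROXIMAL OPERATOR

Iteration $k$ linearizes $g$ at a point $\mathbf x_k$, which gives the convex model

$$\ell_k(\mathbf u)\stackrel{\rm def}{=}g(\mathbf x_k)+\langle\nabla g(\mathbf x_k),\mathbf u-\mathbf x_k\rangle+h(\mathbf u).$$

The objectives of the gradient step and the mirror step are

$$\widetilde Q_k(\mathbf u)\stackrel{\rm def}{=}\ell_k(\mathbf u)+\frac L2\|\mathbf u-\mathbf x_k\|^2,\qquad \widehat Q_k(\mathbf u)\stackrel{\rm def}{=}\ell_k(\mathbf u)+L\alpha_kV_\psi(\mathbf u,\mathbf w_k).\tag{4}$$

By (2),

$$\ell_k(\mathbf u)+\frac\mu2\|\mathbf u-\mathbf x_k\|^2\le f(\mathbf u)\le\widetilde Q_k(\mathbf u).\tag{5}$$

**Algorithm 1.** Set $\mathbf y_0=\mathbf z_0=\mathbf x_0$. If $\mu>0$, also take $\alpha_0$ as input. For $k=1,\dots,T$:

1. If $\mu=0$, set $\alpha_k=2/(k+1)$. Otherwise, let $\alpha_k$ be the positive root of $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2+\frac\mu L\alpha_k$.
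2. With $\tau_{k-1}=\frac{L\alpha_k-\mu}{L-\mu}$, set
$$\mathbf x_k=\mathbf y_{k-1}+\tau_{k-1}(\mathbf z_{k-1}-\mathbf y_{k-1}),\qquad \mathbf w_k=\mathbf y_{k-1}+\frac{\tau_{k-1}}{\alpha_k}(\mathbf z_{k-1}-\mathbf y_{k-1}).$$
3. Choose $\xi_k$-suboptimal solutions $\mathbf y_k$ for $\widetilde Q_k$ and $\mathbf z_k$ for $\widehat Q_k$.

This is Algorithm 1 of Zhou and Pan [2022]. Their step size is $\eta_k=1/(L\alpha_k)$, and their objectives differ from (4) by additive constants.

If $\mu=0$, then $\mathbf w_k=\mathbf z_{k-1}$. If $\mu>0$, then $\alpha_k\in[\mu/L,1)$, because $a^2-(1-a)\alpha_{k-1}^2-\frac\mu La$ is nonpositive at $a=\mu/L$ and positive at $a=1$. In both cases,

$$\mathbf x_k=\alpha_k\mathbf w_k+(1-\alpha_k)\mathbf y_{k-1},\qquad 0<\alpha_k\le1.\tag{6}$$

### 3.1 THE $\xi_k$-SUBOPTIMAL SOLUTION

For a tolerance $\xi_k\ge0$, Step 3 means that

$$\widetilde Q_k(\mathbf y_k)\le\widetilde Q_k(\mathbf v)+\xi_k\quad\forall\,\mathbf v\in\mathbb R^d,\qquad \widehat Q_k(\mathbf z_k)\le\widehat Q_k(\mathbf p)+\xi_k\quad\forall\,\mathbf p\in\mathcal Q.\tag{7}$$

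In particular, $h(\mathbf y_k)$ and $h(\mathbf z_k)$ are finite for $k\ge1$.

## 4 CONVERGENCE ANALYSIS

Section 4.1 states the only lemma. Sections 4.2 and 4.3 apply it with $\mu=0$ and $\mu>0$. Write

$$\delta_k\stackrel{\rm def}{=}f(\mathbf y_k)-f(\mathbf x^\star),\qquad\Delta_k\stackrel{\rm def}{=}\delta_k+L\alpha_k^2V_\psi(\mathbf x^\star,\mathbf z_k).$$

We use the convention $0\cdot\infty=0$, so $f(\mathbf x_0)$ may be infinite.

### 4.1 A PROPERTY OF SUBOPTIMAL SOLUTIONS

The following lemma is (7) evaluated at the two points

$$\mathbf v=(1-\alpha_k)\mathbf y_{k-1}+\alpha_k\mathbf z_k,\qquad\mathbf p=(1-t)\mathbf z_k+t\mathbf x^\star.$$

**Lemma 1.** *For every $k\ge1$ and $t\in(0,1]$,*

$$\Delta_k\le(1-\alpha_k)\delta_{k-1}+\alpha_k\big(\widehat Q_k(\mathbf x^\star)-f(\mathbf x^\star)\big)+\xi_k+\frac{\alpha_k\xi_k}{t}+\frac{\rho t}{2}L\alpha_k^2\|\mathbf x^\star-\mathbf z_k\|^2.\tag{8}$$

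*The last term is at most $\rho t\Delta_k$.*

Appendix A.1 proves the lemma.

### 4.2 CONVERGENCE RATES OF CONVEX $g$

**Theorem 1.** *Let $\mu=0$, with any norm and any $\psi$ satisfying (3). For every $T\ge1$,*

$$f(\mathbf y_T)-f(\mathbf x^\star)\le\frac{6LV_\psi(\mathbf x^\star,\mathbf x_0)+\frac32\widetilde E_T+\frac92\widehat E_T}{(T+1)^2},\tag{9}$$

*where $\widetilde E_T=\sum_{k=1}^T(k+2)^2\xi_k$ and $\widehat E_T=\big(\sum_{k=1}^T\sqrt{2\rho(k+1)\xi_k}\big)^2$.*

Appendix A.2 proves the theorem.

**Remark 1.** Theorem 1 of Zhou and Pan [2022] is (9) with both $\frac32$ and $\frac92$ raised to $6$, so it follows in full. In particular, a constant tolerance $\xi$ contributes $O(\rho T\xi)$ to the error. Tolerances $\xi_k=O(k^{-3-\gamma})$ keep $\widetilde E_T$ and $\widehat E_T$ bounded.

### 4.3 CONVERGENCE RATES OF STRONGLY CONVEX $g$

**Theorem 2.** *Let $\mu>0$, $\|\cdot\|=\|\cdot\|_2$ and $\psi=\frac12\|\cdot\|_2^2$, so that any $\rho\ge1$ is admissible. Put $\Gamma_k=\prod_{i=1}^k(1-\alpha_i)$. For every $T\ge1$,*

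$$\Delta_T\le\Gamma_T\left(\Delta_0+\sum_{k=1}^T\frac{\sqrt{2\rho L\alpha_k^3\xi_k}\,\|\mathbf x^\star-\mathbf z_k\|+2\xi_k}{\Gamma_k}\right).\tag{10}$$

*If $\alpha_0=\sqrt{\mu/L}$, then $\Gamma_k=(1-\sqrt{\mu/L})^k$ and*

$$f(\mathbf y_T)-f(\mathbf x^\star)\le\Big(1-\sqrt{\mu/L}\Big)^T\Big(3\delta_0+\tfrac12\widetilde R_T+\tfrac34\widehat R_T\Big),\tag{11}$$

*where $\widetilde R_T=3\sum_{k=1}^T\xi_k/\Gamma_k$ and $\widehat R_T=6\rho\sqrt{\mu/L}\,\big(\sum_{k=1}^T\sqrt{\xi_k/\Gamma_k}\big)^2$.*

Appendix B proves the theorem.

**Remark 2.** Inequality (10) is inequality (16) of Zhou and Pan [2022, Theorem 2]. Their inequality (17) is (11) with both $\frac12$ and $\frac34$ raised to $1$.

## 5 AN EXAMPLE

For $\mu>0$, Zhou and Pan assume the Euclidean norm but do not separately specify $\psi$. We read their assumption as including $\psi=\frac12\|\cdot\|_2^2$, because their strongly convex bounds are false under (3) alone.

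To see this, take $\mathbb R^2$ with the Euclidean norm, and set

$$g(\mathbf u)=\tfrac12u_1^2+2u_2^2,\qquad h=0,\qquad\psi(\mathbf u)=u_1^2+\tfrac12u_2^2,\qquad\mathbf x_0=(1,0).$$

Here $\mu=1$, $L=4$ and $\rho=2$. Let $\alpha_0=\frac12$, so that every $\alpha_k=\frac12$, and let every $\xi_k=0$.

If $\mathbf y_{k-1}=\mathbf z_{k-1}=(c,0)$, then $\mathbf x_k=\mathbf w_k=(c,0)$. Both steps keep $u_2=0$ and minimize $cu_1+2(u_1-c)^2$, so $\mathbf y_k=\mathbf z_k=(3c/4,0)$. Hence $\Delta_T=(9/16)^T\Delta_0$ and $\delta_T=(9/16)^T\delta_0$. This violates their bound $\Delta_T\le2^{-T}\Delta_0$ at $T=1$, and their bound $\delta_T\le3\cdot2^{-T}\delta_0$ for $T\ge10$. The convex case is unaffected.

## 6 CONCLUSION

The convergence bounds for inexact linear coupling follow from testing each subproblem at one point. With exact steps, letting $t\to0$ in Lemma 1 gives the classical analysis. With inexact steps, it is enough to keep $t$ positive and choose it according to the tolerance.

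## A PROOFS FOR CONVEX $g$

In both appendices we assume that every $\xi_k>0$. This loses nothing: a fixed run still satisfies (7) when the tolerances are enlarged, and all the bounds are continuous in the tolerances.

### A.1 PROOF OF LEMMA 1

This proof holds for every $\mu\ge0$. Write $\alpha=\alpha_k$.

*Gradient step.* Let $\mathbf v=(1-\alpha)\mathbf y_{k-1}+\alpha\mathbf z_k$. By (6), $\mathbf v-\mathbf x_k=\alpha(\mathbf z_k-\mathbf w_k)$. Therefore

$$f(\mathbf y_k)-\xi_k\le\ell_k(\mathbf v)+\frac{L\alpha^2}{2}\|\mathbf z_k-\mathbf w_k\|^2\le(1-\alpha)f(\mathbf y_{k-1})+\alpha\widehat Q_k(\mathbf z_k).\tag{12}$$

The first inequality uses $f\le\widetilde Q_k$ and (7). The second uses the convexity of $\ell_k$, the bound $\ell_k\le f$, and the lower bound in (3).

*Mirror step.* Let $\mathbf p=(1-t)\mathbf z_k+t\mathbf x^\star$ and $G=\widehat Q_k-L\alpha V_\psi(\cdot,\mathbf z_k)$. The two copies of $\psi$ in $G$ cancel, so $G$ is $\ell_k$ plus an affine function and is convex. Also $G(\mathbf z_k)=\widehat Q_k(\mathbf z_k)$. By (7) and the upper bound in (3),

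$$\widehat Q_k(\mathbf z_k)-\xi_k\le G(\mathbf p)+L\alpha V_\psi(\mathbf p,\mathbf z_k)\le(1-t)\widehat Q_k(\mathbf z_k)+tG(\mathbf x^\star)+\frac{\rho t^2}{2}L\alpha\|\mathbf x^\star-\mathbf z_k\|^2.$$

Rearranging and dividing by $t$ gives

$$\widehat Q_k(\mathbf z_k)\le\widehat Q_k(\mathbf x^\star)-L\alpha V_\psi(\mathbf x^\star,\mathbf z_k)+\frac{\xi_k}{t}+\frac{\rho t}{2}L\alpha\|\mathbf x^\star-\mathbf z_k\|^2.$$

Insert this into (12) and subtract $f(\mathbf x^\star)$ to obtain (8). The last claim of the lemma follows from (3) and $\delta_k\ge0$. ∎

### A.2 PROOF OF THEOREM 1

Put $\Phi_0=LV_\psi(\mathbf x^\star,\mathbf x_0)$ and, for $k\ge1$,

$$\Phi_k=\frac{\Delta_k}{\alpha_k^2}=\frac{(k+1)^2}{4}\delta_k+LV_\psi(\mathbf x^\star,\mathbf z_k).$$

Since $\mathbf w_k=\mathbf z_{k-1}$ and $\ell_k\le f$, we have $\widehat Q_k(\mathbf x^\star)-f(\mathbf x^\star)\le L\alpha_kV_\psi(\mathbf x^\star,\mathbf z_{k-1})$. Moreover, $(1-\alpha_k)/\alpha_k^2=(k^2-1)/4$, which is at most $k^2/4$ and vanishes at $k=1$. Dividing (8) by $\alpha_k^2$ thus gives

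$$\Phi_k\le\Phi_{k-1}+a_k+\frac{b_k^2}{t}+\rho t\,\Phi_k,\qquad\forall\,t\in(0,1],\tag{13}$$

with $a_k=(k+1)^2\xi_k/4$ and $b_k=\sqrt{(k+1)\xi_k/2}$.

Let $A=\sum_{k=1}^Ta_k$ and $B=\sum_{k=1}^Tb_k$, and let $\Phi_n$ be the largest of $\Phi_1,\dots,\Phi_T$. Take $t=b_k/(3\rho B)$ in (13) and sum over $k=1,\dots,n$. This gives $\Phi_n\le\Phi_0+A+3\rho B^2+\frac13\Phi_n$, and hence

$$\Phi_T\le\Phi_n\le\tfrac32\big(\Phi_0+A+3\rho B^2\big).\tag{14}$$

Now (9) follows from $(T+1)^2\delta_T\le4\Phi_T$, $\;4A\le\widetilde E_T$ and $4\rho B^2=\widehat E_T$. ∎

## B PROOF FOR STRONGLY CONVEX $g$

We may assume $f(\mathbf x_0)<\infty$, since otherwise Theorem 2 is trivial. Step 2 of Algorithm 1 gives

$$L\alpha_k\mathbf w_k=\mu\mathbf x_k+(L\alpha_k-\mu)\mathbf z_{k-1}.$$

As $L\alpha_k\ge\mu$, this expresses $\mathbf w_k$ as a convex combination of $\mathbf x_k$ and $\mathbf z_{k-1}$. By (5) and the convexity of the squared norm,

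$$\widehat Q_k(\mathbf x^\star)-f(\mathbf x^\star)\le\frac{L\alpha_k}{2}\|\mathbf x^\star-\mathbf w_k\|^2-\frac\mu2\|\mathbf x^\star-\mathbf x_k\|^2\le(L\alpha_k-\mu)V_\psi(\mathbf x^\star,\mathbf z_{k-1}).$$

Step 1 says that $\alpha_k(L\alpha_k-\mu)=(1-\alpha_k)L\alpha_{k-1}^2$. So (8) becomes

$$\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\xi_k+\frac{s_k^2}{t}+t\,r_k^2,\tag{15}$$

where $s_k=\sqrt{\alpha_k\xi_k}$ and $r_k=\sqrt{\rho L/2}\;\alpha_k\|\mathbf x^\star-\mathbf z_k\|$. By Lemma 1, $r_k^2\le\rho\Delta_k$.

*Proof of (10).* Take $t=s_k/(s_k+r_k)$. The last three terms of (15) then sum to at most

$$\xi_k+s_k^2+2s_kr_k\le2\xi_k+\sqrt{2\rho L\alpha_k^3\xi_k}\,\|\mathbf x^\star-\mathbf z_k\|.$$

Divide by $\Gamma_k$ and sum over $k$.

*Proof of (11).* If $\alpha_0=\sqrt{\mu/L}$, then Step 1 gives $\alpha_k=\sqrt{\mu/L}$ for all $k$. Dividing (15) by $\Gamma_k$ gives (13) with

$$\Phi_k=\Delta_k/\Gamma_k,\qquad a_k=\xi_k/\Gamma_k,\qquad b_k=\sqrt{\alpha_k\xi_k/\Gamma_k}.$$

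The passage from (13) to (14) used only $0\le\Phi_k<\infty$, $a_k\ge0$ and $b_k>0$. So (14) holds, now with $A=\widetilde R_T/3$ and $\rho B^2=\widehat R_T/6$.

Finally, $f$ is $\mu$-strongly convex with minimizer $\mathbf x^\star$, so $\Phi_0=\delta_0+\frac\mu2\|\mathbf x^\star-\mathbf x_0\|^2\le2\delta_0$. Since $\delta_T\le\Gamma_T\Phi_T$, inequality (11) follows. ∎
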